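# Belief Propagation from a Single Vertex and the Exact Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamamoto and Watanabe proved that a two-phase simplification of Pearl's belief propagation finds a planted bisection of $2n$ vertices when the edge probabilities satisfy $p,r\ge c\log n/n$ and $p/r\ge c$ for a large constant $c$. We analyze belief propagation itself, unmodified and started from one arbitrary vertex. For all $p,r\in[1/n,1-1/n]$, it finds the planted bisection with high probability whenever any algorithm does. It takes at most $(2+o(1))\log n/\log\Lambda+O(1)$ rounds, where $\Lambda$ is the signal-to-noise ratio, and its messages converge. We also show that the beliefs jump from almost uniform to almost certain within two rounds, at time $\log n/\log\Lambda$.

## 1 Introduction

This paper determines when Pearl's belief propagation [17] solves the planted Bisection problem.

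Belief propagation (BP) computes exact marginals on trees, but it is difficult to analyze on networks with cycles. For the Bisection problem it has a canonical start: the two classes are interchangeable, so one fixes the label of a single vertex and leaves all other beliefs uniform. Onsjö and Watanabe [16] derived a simplified algorithm, `pseudo-bp`, from this iteration. Yamamoto and Watanabe [19] simplified it further, to a power method followed by a thresholded iteration. They proved that the result finds the planted solution in $\log n$ rounds if $p,r\ge c\log n/n$ and $p/r\ge c$, provided that up to $o(n)$ starting vertices are tried. They left the original BP unanalyzed. They also reported, without proof, that the beliefs saturate abruptly.

The limits of recovery have since been found. Abbe, Bandeira and Hall [1] located the threshold for exact recovery at logarithmic degree, and Mossel, Neeman and Sly [13] gave a necessary and sufficient condition at all densities, attained by a three-stage algorithm. At logarithmic degree the threshold is also reached by semidefinite programming [7], by the signs of an eigenvector [2], by a two-stage power method [18], and by spectrally initialized variational EM [11].

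Decelle et al. [6] predicted that BP is optimal on sparse block models. At constant degree, BP attains the optimal partial recovery when another algorithm supplies its starting point [14, 20], and Hopkins et al. [8] recently showed that a nonbacktracking eigenvector suffices for this purpose. Without a warm start, BP has been analyzed for 3-coloring certain regular graphs [5], and approximate message passing for a Gaussian analogue of our problem [10]. We know of no earlier proof that BP alone reaches the exact recovery threshold.

Here we prove that BP from the canonical start succeeds under exactly the condition of [13], for all $p,r\in[1/n,1-1/n]$. It needs no spectral initialization, randomization, restart or clean-up stage.

Several of our tools come from earlier work. The comparison of BP with a linear iteration appears in [5, 19]. Sums over self-avoiding paths come from [12, 15], and eigenvectors are approximated by propagating the planted labels in [4, 8]. The last part of our proof shrinks a set of errors as in [3, 19], and uses the observation of [13] that vertices with a small majority are few and poorly connected.

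The main difficulty is the transition. From a single vertex, signal and noise reach constant size together, so the nonlinearity sets in before the signal dominates. We handle this with two facts. First, in suitable coordinates BP deviates from a linear map only where two messages meet. Second, a positive average logarithmic score of the beliefs forces the next round to push both classes in the right direction.

### Problem and Average-Case Scenario

Let $N=2n$ and $V=\{1,\dots,N\}$. A *planted solution* is a vector $\sigma\in\{\pm1\}^V$ with $\sum_i\sigma_i=0$. Each pair $\{i,k\}$ of distinct vertices is independently an edge of $G$, with probability $p$ if $\sigma_i=\sigma_k$ and $r$ otherwise. The parameters may depend on $n$, and $p<r$ is allowed. Since $\sigma$ and $-\sigma$ describe the same partition, we take $\sigma_1=+1$. We write **whp** for "with probability tending to one as $n\to\infty$".

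For independent binomial variables, put
$$P_n=\Pr\{\mathrm{Bin}(n,\min(p,r))\ge \mathrm{Bin}(n,\max(p,r))\}.$$
By [13, Theorem 2.5], some estimator, efficient or not, recovers a uniformly random planted partition whp if and only if
$$nP_n\to0.\tag{1}$$

## 2 The Algorithm and Our Result

Define weights by $w_{ii}=0$ and, for $i\ne k$,
$$w_{ik}=\frac{p-r}{p+r}\ \text{ if }\{i,k\}\text{ is an edge},\qquad w_{ik}=-\frac{p-r}{2-p-r}\ \text{ otherwise}.$$
Figure 1 states BP, with each distribution on $\{\pm1\}$ represented by its mean. No approximation is involved (see the Appendix).

```
procedure bp(G, p, r, T_max);
begin
  x[1] <- 1;  x[1->j] <- 1 for all j;  all other x[i], x[i->j] <- 0;
  repeat T_max times
    for all i != 1 and j != i do in parallel {
      x[i->j] <- tanh( sum over k != i,j of artanh(w[i,k] * x[k->i]) );
      x[i]    <- tanh( sum over k != i   of artanh(w[i,k] * x[k->i]) );
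    }
  output the signs of x[1], ..., x[2n];
end
```

*Figure 1: Belief propagation from a single vertex*

Let $x^t_{i\to j}$ and $x_i^t$ denote the messages and the beliefs after $t$ rounds. Put
$$\Lambda=\frac{2n(p-r)^2}{(p+r)(2-p-r)},\qquad I=-2\log\Big(\sqrt{pr}+\sqrt{(1-p)(1-r)}\Big).$$

**Theorem 2.1.** *Let $p,r\in[1/n,1-1/n]$ satisfy (1). There is a number*
$$T^*=(2+o(1))\frac{\log n}{\log\Lambda}+O(1)\tag{2}$$
*such that **whp** $\sigma_ix_i^t>0$ for all $i\in V$ and all $t\ge T^*$, and the messages converge as $t\to\infty$.*

The next theorem describes the course of the computation. It also applies below the threshold (1).

**Theorem 2.2.** *Let $p,r\in[1/n,1-1/n]$ and $\Lambda\ge c_0\log n$, where $c_0>0$ is any constant.*

*(a) If $t=t(n)$ satisfies $\Lambda^t/n\to0$, then $\frac1N\sum_i(x_i^t)^2\to0$ in probability.*

*(b) If $t=t(n)$ satisfies $\Lambda^t/n\to\infty$, then $\frac1N\sum_i\sigma_ix_i^t\to1$ in probability.*

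*(c) For some $T^*$ of the form (2), **whp** the fraction of vertices with $\sigma_ix_i^t\le0$ is at most $e^{-(1-o(1))nI}$ for all $t\ge T^*$.*

**Remark 2.1.** Condition (1) cannot be weakened for any algorithm. For $p=a\log n/n$ and $r=b\log n/n$ with constants $a,b>0$, it reads $(\sqrt a-\sqrt b)^2\ge1$, equality included [13, Proposition 2.8]. Theorem 2.1 covers the range of [19], whose algorithm is stated for $r<p<1/2$. It also covers dense graphs with $|p-r|$ of order $\sqrt{\log n/n}$. In all cases $T^*=O(\log n/\log\log n)$.

**Remark 2.2.** Since $\Lambda\to\infty$, parts (a) and (b) leave at most one intermediate round. This is the abrupt behavior that [19] observed for `pseudo-bp`. The exponent in (c) is the minimax exponent of Zhang and Zhou [21].

## 3 The analysis of the algorithm

We fix notation and then state two lemmas that imply the theorems. We assume $\Lambda\ge c_0\log n$; Lemma 3.6 shows that (1) implies this. Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $c_0$. We write $X=O_P(y)$ if $X/y$ is bounded in probability. Let $U=V\setminus\{1\}$, and let $\|y\|^2=\frac1N\sum_iy_i^2$ for a vector indexed by $U$ or $V$.

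Complementing $G$ and replacing $(p,r)$ by $(1-p,1-r)$ changes none of $w_{ik},\Lambda,I,P_n$. So we assume $q:=(p+r)/2\le1/2$. Under $\mathrm E_0$, let $w$ take the weight of an edge with probability $q$ and that of a non-edge otherwise. With $\kappa=\Lambda/N<1$, for $i\ne k$ and every function $F$,
$$\mathrm EF(w_{ik})=\mathrm E_0[(1+\sigma_i\sigma_kw)F(w)],\qquad \mathrm E_0w=0,\qquad \mathrm E_0w^2=\kappa .$$
Because the classes have equal sizes, it follows that
$$\mathrm Ew_{ik}=\kappa\sigma_i\sigma_k,\qquad \mathrm Ew_{ik}^2\le2\kappa,\qquad \sum_k\mathrm Ew_{ik}^2\le\Lambda.\tag{3}$$

Let $\theta=|p-r|/(p+r)$ and $\ell=\operatorname{artanh}(\theta)/\theta$. Then $|w|\le\theta$ and $\theta^2Nq\le\Lambda\le2\theta^2Nq$. Also $|\operatorname{artanh}y|\le\ell|y|$ for $|y|\le\theta$, and $1-\theta\ge e^{-2\ell}$. Since $2\operatorname{artanh}\theta=|\log(p/r)|\le\log(Nq)$, treating $\theta\le1/2$ and $\theta>1/2$ separately gives
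$$1\le\ell\le C\log\Lambda.$$

We use two functions. The first is $\phi_w(h)=\operatorname{artanh}(w\tanh h)$, for which
$$|\phi_w'(h)|=\frac{|w|}{\cosh^2h-w^2\sinh^2h}\le|w|\min\{1,4e^{2\ell-2|h|}\}.\tag{4}$$
The second is $\mu_s(v)=\mathrm E_0[(1+sw)\operatorname{artanh}(swv)]$, for $s=\pm1$ and $|v|\le1$. Differentiating and subtracting $\mathrm E_0[sw]=0$, we get
$$\frac{\kappa}{1+|v|}\le\mu_s'(v)=\mathrm E_0\Big[w^2\,\frac{1+swv^2}{1-w^2v^2}\Big]\le\frac{\kappa}{1-\theta|v|}.\tag{5}$$

Put $m_t=\Lambda^t/N$, and let $T$ be the largest integer with $m_T\le\Lambda^{0.01}$. Then $1\le T\le\log N\le C\Lambda$ and
$$m_{T-1}\le\Lambda^{-0.99}<m_T.$$
For $i\in U$ write $x_i^t=\tanh h_i^t$ and $x_{i\to j}^t=\tanh h^t_{i\to j}$. Define the *doubt* of $i$ and its average by
$$\varepsilon_i^t=\min\{1,\exp(4\ell-2\sigma_ih_i^t)\},\qquad\rho_t=\frac1N\sum_{i\in U}\varepsilon_i^t.$$

**Lemma 3.1.** *(a) If $m_t\to0$, then $\|x^t\|\to0$ in probability. (b) If $m_T\to\infty$, then $\frac1N\sum_i\sigma_ix_i^T\to1$ in probability. (c) **Whp** $\rho_{T+1}\le\Lambda^{-0.005}$.*

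**Lemma 3.2.** ***Whp** the inequality $\rho_{T+1}\le\Lambda^{-0.005}$ implies the following: (a) $\rho_t\le\Lambda^{-0.005}$ for all $t>T$; (b) the conclusion of Theorem 2.2(c); (c) the conclusions of Theorem 2.1, if (1) holds.*

Only Theorem 2.2(b) needs a further word. If $m_t\to\infty$, then $t\ge T$. Along the subsequence with $t=T$, use Lemma 3.1(b). For $t>T$, use Lemma 3.2(a) and $1-\sigma_ix_i^t\le2\varepsilon_i^t$.

### 3.1 Spectral arguments

Here we prove Lemma 3.1. The moment estimates that we need are proved separately in Section 3.3.

**Lemma 3.3.** ***Whp** $\max_i\sum_kw_{ik}^2\le C\Lambda$, and the following holds simultaneously for all functions $u_k$ $(k\in V)$ on the two possible weights. If $|u_k(w)|\le|w|y_k$, then the vector with entries*
$$\sum_{k\ne i}u_k(w_{ik})-\sum_{k\in V}\mathrm E_0[(1+\sigma_i\sigma_kw)u_k(w)]\qquad(i\in V)$$
*has norm at most $C\sqrt\Lambda\,\|y\|$.*

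*Proof.* Let $A$ be the adjacency matrix. By [9, Theorem 5.2], if the edges are independent with probabilities at most $d/N$ and $d\ge c\log N$, then whp $A-\mathrm EA$ has operator norm at most $C\sqrt d$. We take $d=2Nq\ge\Lambda$.

Write $u_k(w_{ik})=u_k^0+A_{ik}u_k^1$, where $|u_k^1|\le2\theta y_k$. The displayed entry differs from $((A-\mathrm EA)u^1)_i$ only by the term $k=i$, of size at most $y_i$. This gives the norm bound.

By the Chernoff bound, whp all degrees are at most $CNq$. Then $\sum_kw_{ik}^2\le C\theta^2Nq+N(2\theta q)^2\le C\Lambda$. □

A *state* is an array $y=(y_k,y_{ki})_{k,i\in U}$ with $y_{kk}=0$. It represents beliefs $y_k$ and messages $y_k+y_{ki}$ from $k$ to $i$. Put
$$|y|_k^2=y_k^2+\sum_iy_{ki}^2,\qquad\|y\|^2=\frac1N\sum_k|y|_k^2,$$
and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. We identify $\sigma$ with the state $(\sigma_k,0)$. The linearization of BP is the operator
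$$(Ly)_i=\sum_{k\in U}w_{ik}(y_k+y_{ki}),\qquad(Ly)_{ik}=-w_{ik}(y_k+y_{ki}).$$
Apply Lemma 3.3 with $u_k(w)=wy_k$, and bound the remaining terms by Cauchy–Schwarz and $\sum_kw_{ik}^2\le C\Lambda$. Whp, for all states $y$,
$$\|Ly-\Lambda\langle\sigma,y\rangle\sigma\|\le C\sqrt\Lambda\,\|y\|.\tag{6}$$

**Lemma 3.4.** *If $T\ge3$, then **whp** there is a state $\psi$ with*
$$\|\psi-\sigma\|\le C\Lambda^{-1/2},\qquad\|L^*\psi-\Lambda\psi\|\le C\Lambda^{-1/2},\qquad\max_i|\psi|_i\le C.$$

*Proof.* Let $\psi^j=\Lambda^{-j}L^j\sigma$. For $j=0,1,2$, the number $N\Lambda^j\langle\sigma,\psi^j\rangle$ is the sum of $\sigma_{i_0}\sigma_{i_j}w_{i_0i_1}\cdots w_{i_{j-1}i_j}$ over distinct $i_0,\dots,i_j\in U$. Only terms sharing a pair of vertices are correlated. So by (3), $\langle\sigma,\psi^j\rangle$ has mean $1-O(1/N)$ and variance $O(1/(N\Lambda))$. As $N\ge\Lambda^{2.99}$, whp all three numbers are within $\Lambda^{-3/2}$ of $1$.

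By (6), $\|\psi^1-\psi^0\|\le C\Lambda^{-1/2}$ and
$$\|\psi^{j+1}-\psi^j\|\le|\langle\sigma,\psi^j-\psi^{j-1}\rangle|+C\Lambda^{-1/2}\|\psi^j-\psi^{j-1}\|.$$
Hence $\|\psi^2-\psi^1\|\le C/\Lambda$ and $\|\psi^3-\psi^2\|\le C\Lambda^{-3/2}$.

Write $\bar y=(y_k,-y_{ki})$. The form $\langle\bar y',Ly\rangle=\frac1N\sum_{i,k}(y_i'+y'_{ik})w_{ik}(y_k+y_{ki})$ is symmetric, so $L^*\bar y=\overline{Ly}$. Thus $\psi=\overline{\psi^2}$ has the first two properties.

For the third, Bernstein's inequality and $\Lambda\ge c_0\log n$ show that whp all the numbers
$$\psi^1_k+\psi^1_{ki}=\Lambda^{-1}\sum_{l\in U\setminus\{i\}}w_{kl}\sigma_l\qquad(k\ne i)$$
are bounded by $C$. They do not depend on the pairs containing $i$. A second application of Bernstein's inequality, conditional on all other pairs, gives $|\psi_i^2|\le C$ for all $i$ whp. Finally, $\sum_k(\psi^2_{ik})^2\le C\Lambda^{-2}\sum_kw_{ik}^2\le C$. □

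Next we measure the nonlinearity. For $a\in\mathbb R^V$, let $a^{(k)}$ be $a$ with its $k$th entry set to zero, and define
$$|a|_*^2=\Big(\sum_ka_k\Big)^2+\sum_ka_k^2,\qquad\operatorname{col}(a)=\min_k|a^{(k)}|_* .$$
Note that $|a^{(k)}|_*\le2|a|_*$. The *collision size* $\operatorname{col}(a)$ vanishes if $a$ has only one nonzero entry, however large. For $a\in(-1,1)^V$ put
$$\Theta(a)=\tanh\sum_k\operatorname{artanh}a_k,\qquad R(a)=\Theta(a)-\sum_ka_k.$$

**Lemma 3.5.** *Let $s=\min\{1,|a|_*\}$. Then $|\Theta(a)|\le Cs$ and*
$$\Big(R(a)^2+\sum_k\big(R(a^{(k)})-R(a)\big)^2\Big)^{1/2}\le C\operatorname{col}(a)\,s^2.$$

*Proof.* We have $|R(a)|\le C|a|_*s^2$, by Taylor expansion if $|a|_*\le1/2$ and by $|\Theta|\le1$ otherwise. This gives $|\Theta(a)|\le Cs$. The addition formula for $\tanh$ yields
$$R(a^{(k)})-R(a)=a_k\,\Theta(a)\,\Theta(a^{(k)}).$$
Let $j$ attain the minimum in $\operatorname{col}(a)$. The terms with $k\ne j$ have Euclidean norm at most $C\operatorname{col}(a)s^2$. So does the term $k=j$, since $|a_j|\le s$ and $|\Theta(a^{(j)})|\le C\operatorname{col}(a)$. Finally, our first estimate applied to $a^{(j)}$ gives $|R(a^{(j)})|\le C\operatorname{col}(a)s^2$, and the bound on $R(a)$ follows. □

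The input of $i\in U$ in round $t$ is the vector $a_i^t$ with entries $a_{ik}^t=w_{ik}x^{t-1}_{k\to i}$ and $a_{ii}^t=0$. Thus $x_i^t=\Theta(a_i^t)$. We compare it with a sum over paths.

All paths are self-avoiding paths in the complete graph on $V$, and $w_\gamma$ is the product of the weights along $\gamma$. Let $z_k^t$ be the sum of $w_\gamma$ over the paths from $1$ to $k$ of length at most $t$, so that $z_1^t=1$. Let $z^t_{k\to i}$ be the same sum over the paths avoiding $i$. For $i\in U$ put
$$b_{ik}^t=w_{ik}z^{t-1}_{k\to i},\qquad\zeta_i^t=\operatorname{col}(b_i^t)\,|b_i^t|_*.$$
Then $z_i^t=\sum_kb^t_{ik}$. For arrays such as $a^t$ and $b^t$, write $\|b\|^2=\frac1N\sum_{i\in U}|b_i|_*^2$.

Let $\mathrm E_i$ denote expectation over the pairs containing $i$, with all other pairs fixed. Under $\mathrm E_i$, the entries of $b_i^t$ are independent.

**Claim 1.** ***Whp** $\|a^T-b^T\|\le\Lambda^{-0.4}m_T$. For every sequence $t=t(n)$ in $[1,T]$, we have $\|a^t\|^2=O_P(m_t(1+m_t))$.*

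*Proof.* Corollary 3.8(i) gives the second statement with $b^t$ in place of $a^t$. Since $a^t=b^t$ for $t\le2$, we may assume $T\ge3$.

Consider the error state
$$Y_k^t=x_k^t-z_k^t,\qquad Y^t_{ki}=x^t_{k\to i}-x_k^t+b^t_{ki},$$
which satisfies $Y^1=0$. For $t\ge2$ and distinct $i,k\in U$, we have $a_{i1}^t=b_{i1}^t$ and
$$a^t_{ik}-b^t_{ik}=w_{ik}(Y_k^{t-1}+Y_{ki}^{t-1})+d^t_{ik},\qquad d_{ik}^t:=w_{ik}\big(z_k^{t-1}-b_{ki}^{t-1}-z^{t-1}_{k\to i}\big).\tag{7}$$
Set $d^t_{i1}=d^t_{ii}=0$. Let $D^t$ be the state $(\sum_kd^t_{ik},-d^t_{ik})$, and let $R^t$ be the state $(R(a_i^t),R((a_i^t)^{(k)})-R(a_i^t))$. Then
$$Y^t=LY^{t-1}+D^t+R^t,\qquad f_i^t:=|a_i^t-b_i^t|_*=|LY^{t-1}+D^t|_i.\tag{8}$$
We have $\operatorname{col}(a_i^t)\le\operatorname{col}(b_i^t)+2f_i^t$. Applying Lemma 3.5 in the two cases $f_i^t\le|b_i^t|_*$ and $f_i^t>|b_i^t|_*$ gives
$$|R^t|_i\le C(\zeta_i^t+f_i^t)\min\{1,|b_i^t|_*+f_i^t\}.\tag{9}$$

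For $1\le t<T$ define
$$K_t=\sum_{s=1}^t2^{s-t}\Big(1+\frac{\|\zeta^s\|}{m_s}+\frac{\|b^s\|}{\sqrt{m_s}}\Big),$$
so that $K_t\ge1$ and $K_{t-1}\le2K_t$. Let
$$\Xi=\sum_{t=1}^{T-1}\big(\Lambda^{-3/2}K_t+K_t^2\sqrt{m_t}\big)+\sum_{t=2}^T\frac{\|D^t\|}{m_t}.$$
Corollary 3.8 gives $\mathrm EK_t^2\le C$ and
$$\mathrm E\,\Xi\le C\big(T\Lambda^{-3/2}+\sqrt{m_{T-1}}+\Lambda^{-1/2}\big)\le C\Lambda^{-0.495}.$$
So whp $\Xi\le\Lambda^{-0.45}$ and $K_{T-1}\le\Lambda^{0.05}$. The rest of the argument is deterministic.

Put $\alpha_t=|\langle\psi,Y^t\rangle|/m_t$. We show by induction that $\|Y^t\|\le C_1K_tm_t$ and $\alpha_t\le C_2\Xi$ for $t<T$, with suitable constants $C_1,C_2$. Suppose this holds before time $t$, where $2\le t\le T$. By (6), (8) and Lemma 3.4,
$$\|f^t\|/m_t\le\alpha_{t-1}+CC_1\Lambda^{-1/2}K_{t-1}+\|D^t\|/m_t.\tag{10}$$
If $t<T$, the right side is at most $K_t$ for large $n$. Then (9) and Cauchy–Schwarz give
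$$\|R^t\|\le CK_tm_t,\qquad\frac1N\sum_i|R^t|_i\le CK_t^2m_t^{3/2},$$
with $C$ independent of $C_1,C_2$. The first bound and (8) give $\|Y^t\|\le C_1K_tm_t$. Taking the inner product of (8) with $\psi$ and using the second bound gives
$$\alpha_t\le\alpha_{t-1}+C\big(C_1\Lambda^{-3/2}K_{t-1}+\|D^t\|/m_t+K_t^2\sqrt{m_t}\big).$$
These increments sum to at most $C_2\Xi$, which completes the induction.

At $t=T$, (10) gives the first statement. The second follows from the first and from $\|f^t\|\le K_tm_t$ for $t<T$. □

Since $\|x^t\|^2\le1/N+C\|a^t\|^2$, Lemma 3.1(a) follows. Round $T$ need not be close to linear, but we can bound the logarithmic score of its beliefs. Write $m=m_T$ and $\hat m=\min\{1,m\}$.

**Claim 2.** ***Whp** $\frac1N\sum_{i\in V}\log(1+\sigma_ix_i^T)\ge c\hat m$. Moreover, Lemma 3.1(b) holds.*

*Proof.* We omit the superscript $T$. Call a quantity *negligible* if it is $O_P(\Lambda^{-0.015}m)$. Since $m\le\Lambda^{0.01}\hat m$, such a quantity is $o(\hat m)$ whp.

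We first smooth the function $\operatorname{artanh}$. Let $\eta=\Lambda^{-0.02}$. Multiplying $1/(1-y^2)$ by a smooth cutoff and integrating, we obtain an odd nondecreasing function $\tau$ on $\mathbb R$ that equals $\operatorname{artanh}$ on $[-1+\eta,1-\eta]$, is constant on $[1-\eta/2,\infty)$, and satisfies $|\tau|\le|\operatorname{artanh}|$ on $(-1,1)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $y\le-1+\eta$ and to $0$ for $y\ge-1+2\eta$. We can arrange that $|\tau^{(j)}|,|\chi^{(j)}|\le C\eta^{-j}$ for $j=1,2,3$. Then
$$\operatorname{artanh}y\ge\tau(y)-\ell\chi(y)\qquad(|y|\le\theta).$$
Both $u=\tau$ and $u=\tau-\ell\chi$ satisfy $u'(0)=1$ and $|u''|\le\eta^{-3}$. Therefore, for all vectors $a,b$,
$$\Big|\sum_ku(a_k)-\sum_ku(b_k)\Big|\le\eta^{-3}|a-b|_*(1+|a|_*+|b|_*).\tag{11}$$

Put $H_i=\sum_k\tau(\sigma_ib_{ik})$. Let $\varphi$ be nondecreasing and 2-Lipschitz, with $\varphi(0)=0$. By (11) and Claim 1,
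$$\frac1N\sum_{i\in U}\varphi(\sigma_ih_i)\ge\frac1N\sum_{i\in U}\varphi(H_i)-\frac{2\ell}N\sum_{i\in U}\sum_k\chi(\sigma_ib_{ik})-O_P(\Lambda^{-0.3}m).\tag{12}$$
Let $W$ be a product of $T$ independent copies of $w$, so that $\mathrm E_0W=0$ and $N^{T-1}\mathrm E_0W^2=m$. Since $(1+y)\chi(y)\le8\eta y^2$ on $[-1,1]$, Corollary 3.10 gives
$$\mathrm E\sum_k\chi(\sigma_ib_{ik})\le8\eta m+C\eta^{-3}\Lambda^{-0.49}m\le9\eta m.$$
So the term containing $\chi$ in (12) is negligible. By (11) and Corollary 3.9, replacing each $\varphi(H_i)$ by $\mathrm E_i\varphi(H_i)$ also makes a negligible change.

Now let $F=1-e^{-3\tau/2}$. Its first three derivatives are bounded by $\eta^{-4}$, and
$$(1+y)F(y)-\tfrac32y\ge cy^2\qquad(|y|<1).\tag{13}$$
Indeed, for $y\le1-\eta$ we have $\tau\ge\operatorname{artanh}$, so the left side is at least $1-y/2-(1+y)^{1/4}(1-y)^{3/4}$. This is positive on $[-1,1]\setminus\{0\}$ by the weighted AM–GM inequality, and asymptotic to $3y^2/8$ at $0$. For $y>1-\eta$ the left side is $1/2+o(1)$.

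Put $\Sigma_i=\sum_k\mathrm E_iF(\sigma_ib_{ik})$ and $\xi_i=\max\{0,cm-\Sigma_i\}$, with $c$ from (13). By (13) and Corollary 3.10, $\mathrm E\xi_i\le C\eta^{-4}\Lambda^{-0.49}m$. Thus replacing $H_i$ by $H_i'=H_i+\xi_i$ is again negligible. The shift $\xi_i$ is constant under $\mathrm E_i$, so independence gives
$$\mathrm E_ie^{-3H_i'/2}=e^{-3\xi_i/2}\prod_k\big(1-\mathrm E_iF(\sigma_ib_{ik})\big)\le e^{-\xi_i-\Sigma_i}\le e^{-cm}.$$

Finally, take for $\varphi$ the left sides of the inequalities
$$\log(1+\tanh h)\ge\tfrac23(1-e^{-3h/2}),\qquad\tanh h\ge1-2e^{-3h/2}.$$
The second follows from $1+e^{2h}\ge e^{3h/2}$. In the first, the difference of the two sides vanishes at $0$ and tends to $\log2-2/3>0$ at $+\infty$. Its derivative has the sign of $(v-1)(1+v+v^2-v^3)$ with $v=e^{h/2}$. This is negative for $h<0$, then positive, then negative, which proves the inequality.

Up to negligible terms, the left side of (12) is therefore at least $\frac{N-1}N\cdot\frac23(1-e^{-cm})$ for the first choice of $\varphi$, and at least $\frac{N-1}N(1-2e^{-cm})$ for the second. Vertex $1$ contributes positively to both averages in the claim. □

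It remains to prove Lemma 3.1(c). Integrating (5) from $0$ gives
$$\mu_s(v)\ge\kappa\log(1+v)\qquad(s=\pm1,\ -1<v\le1).$$
Hence, by Claim 2, every vertex $i$ of either class satisfies
$$M_i:=\sum_{k\in V}\mu_{\sigma_i\sigma_k}(\sigma_kx_k^T)\ge c\Lambda\hat m\ge c\Lambda^{0.01}.$$

In $h_i^{T+1}=\sum_{k\ne i}\operatorname{artanh}(w_{ik}x^T_{k\to i})$, replace $x_{k\to i}^T$ by $x_k^T$. By (4), the change is at most $\ell\sum_{k\in U}|w_{ik}||a^T_{ki}|$. As a vector in $i$, this has norm at most $C\ell\sqrt\Lambda\|a^T\|$. Now apply Lemma 3.3 with $u_k(w)=\operatorname{artanh}(wx_k^T)$. Together with Claim 1, it gives
$$\frac1N\sum_{i\in U}(\sigma_ih_i^{T+1}-M_i)^2=O_P\big(\ell^2\Lambda m(1+m)\big).$$
The fraction of vertices with $\sigma_ih_i^{T+1}<M_i/2$ is thus
$$O_P\Big(\frac{\ell^2m(1+m)}{\Lambda\hat m^2}\Big)=O_P(\ell^2\Lambda^{-0.01}).$$
All other vertices have doubt at most $\exp(4\ell-c\Lambda^{0.01})$. This proves Lemma 3.1.

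### 3.2 Counting arguments

We turn to Lemma 3.2. Put
$$J_{ik}=\operatorname{artanh}(\sigma_i\sigma_kw_{ik}),\qquad g_i=\sum_{k\ne i}J_{ik}.$$
Thus $g_i$ is the value that $\sigma_ih_i$ takes when all incoming messages are correct and certain. We have
$$\beta_0:=\mathrm Ee^{-J_{ik}}=\mathrm E_0\sqrt{1-w^2}=e^{-I/2},\qquad\max\{1-\kappa,e^{-\ell}\}\le\beta_0\le1-\kappa/2.$$
Hence $\beta:=\mathrm Ee^{-g_i}=\beta_0^{N-1}\le e^{-\Lambda/3}$. By Markov's inequality, whp
$$\sum_ie^{-g_i}\le N\Lambda\beta.\tag{14}$$
Let $B=\{i\in U:g_i\le\Lambda/100\}$ be the set of *weak* vertices.

**Lemma 3.6.** *Assume (1), with no prior assumption on $\Lambda$. Then $\Lambda\ge\frac13\log n$ and $N\beta\le e^{o(\Lambda)}$. Moreover, **whp**:*

*(i) $g_i>1$ for all $i$;*

*(ii) $\sum_{k\in B}|J_{ik}|$ is at most $3\ell$ for all $i\in U$, and at most $N^{-0.2}$ for all $i\in B$.*

*Proof.* If $\kappa>1/100$, everything before (ii) follows from $\Lambda>N/100$ and $\Pr\{g_i\le1\}\le e\beta$. Suppose $\kappa\le1/100$.

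Add to $g_i$ an independent term for a fictitious vertex in the class of $i$. The result is
$$\hat g=\tfrac12(X-X')\log\frac{p(1-r)}{r(1-p)},$$
where $X\sim\mathrm{Bin}(n,p)$ and $X'\sim\mathrm{Bin}(n,r)$ are independent. So $\Pr\{\hat g\le0\}=P_n$.

Reweight the distribution by $e^{-\hat g}/\beta_0^N$. The $N$ weights remain independent, and each now has density $\sqrt{1-w^2}/\beta_0$ with respect to the law of $w$. Half of them enter $\hat g$ with each sign. Thus $\hat g$ becomes symmetric, with variance at most $C\Lambda$, because $\sqrt{1-w^2}\operatorname{artanh}^2w\le Cw^2$. Undoing the reweighting, and using Chebyshev's inequality for the first bound, we get
$$P_n\ge\tfrac14\beta_0^Ne^{-C\sqrt\Lambda},\qquad\Pr\{\hat g=u\}=e^{2u}\Pr\{\hat g=-u\}.$$
Since $\beta_0^N\ge e^{-2\Lambda}$, the first bound and (1) give $\Lambda\ge\frac13\log n$ and $N\beta\le e^{C\sqrt\Lambda}$.

The fictitious pair is a non-edge with probability at least $1/3$, and its weight then has size at most $\sqrt\kappa$. Hence
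$$\Pr\{g_i\le1\}\le3\Pr\{\hat g\le2\}\le3(1+e^4)P_n=o(1/n),$$
which proves (i).

For (ii), let $\kappa$ be arbitrary. Fix at most four vertices and condition on the pairs among them. Their memberships in $B$ are then independent, and by Markov's inequality each has probability at most $\pi=\beta e^{\Lambda/100+6\ell}$. Writing $\beta=\beta^{0.9}\beta^{0.1}$ and using our two upper bounds on $\beta$, we find $\pi\le N^{-0.9}e^{-\Lambda/50}$. Also $\mathrm E|J_{ik}|\le\ell\sqrt{2\Lambda/N}$, so $\pi\,\mathrm E|J_{ik}|\le N^{-1.4}$. Therefore
$$\mathrm E\sum_{i,k\in B}|J_{ik}|\le N^{-0.3},\qquad\mathrm E\sum_i\sum_{\substack{k_1,k_2,k_3\in B\\ \text{distinct}}}|J_{ik_1}J_{ik_2}J_{ik_3}|\le N^{-0.2}.$$
If $s=\sum_{k\in B}|J_{ik}|>3\ell$, then the inner sum over triples is at least $s(s-\ell)(s-2\ell)>1$. Markov's inequality gives (ii). □

For $i\in U$, write
$$\sigma_ih_i^{t+1}=g_i+\sum_{k\in U}\Delta_{ik}^t,\qquad\Delta^t_{ik}=\sigma_i\operatorname{artanh}(w_{ik}x^t_{k\to i})-J_{ik},$$
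with $\Delta^t_{ii}=0$. Put $M=\Lambda/\log\Lambda$ and $\Gamma(\rho)=(\log\Lambda)^5(\rho+1/\Lambda)\rho$.

**Claim 3.** *We have $|\Delta^t_{ik}|\le\min\{2|J_{ik}|,6\ell\varepsilon_k^t\}$. On the event of Lemma 3.3, the following holds for all $t$ and all $S\subseteq U$. If $\rho=\frac1N\sum_{k\in S}\varepsilon_k^t$, then at most $N\Gamma(\rho)/2$ vertices $i$ satisfy $|\sum_{k\in S}\Delta^t_{ik}|>M$.*

*Proof.* We omit $t$. The bound $2|J_{ik}|$ is immediate. Define $\Delta'_{ik}$ like $\Delta_{ik}$, but with $x_k$ in place of $x_{k\to i}$. Then
$$|\Delta'_{ik}|\le2\ell|w_{ik}|\varepsilon_k,\qquad|\Delta_{ik}-\Delta'_{ik}|\le4\ell w_{ik}^2\varepsilon_k.$$
The first inequality is trivial if $\varepsilon_k=1$, and otherwise follows by integrating (4) from $\sigma_kh_k$ to $\infty$. The second follows from (4) and $|h_k-h_{k\to i}|\le\ell|w_{ik}|\le\ell$. Together they give the bound $6\ell\varepsilon_k$.

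Apply Lemma 3.3 twice, with $u_k=0$ outside $S$. First take $u_k(w)=\operatorname{artanh}(wx_k)-\operatorname{artanh}(w\sigma_k)$, so that $u_k(w_{ik})=\sigma_i\Delta'_{ik}$. By (5), its mean has size
$$\mu_{\sigma_i\sigma_k}(1)-\mu_{\sigma_i\sigma_k}(\sigma_kx_k)\le\kappa\min\Big\{4\ell,\frac{1-\sigma_kx_k}{1-\theta}\Big\}\le4\ell\kappa\varepsilon_k.$$
Then take $u_k(w)=4\ell w^2\varepsilon_k$, whose mean is at most $8\ell\kappa\varepsilon_k$. Since $\varepsilon_k^2\le\varepsilon_k$, we obtain
$$\frac1N\sum_{i\in U}\Big(\sum_{k\in S}\Delta_{ik}\Big)^2\le C\ell^2(\Lambda^2\rho^2+\Lambda\rho).$$
Dividing by $M^2$ proves the claim. □

We now prove Lemma 3.2 on the events of Lemma 3.3 and (14). If $|\sum_{k\in U}\Delta^t_{ik}|\le M$, then $\varepsilon_i^{t+1}\le(\varepsilon_i^{t+1})^{1/2}\le e^{2\ell+M-g_i}$. So Claim 3 with $S=U$ gives
$$\rho_{t+1}\le\max\{\Gamma(\rho_t),\beta_1\},\qquad\beta_1:=2e^{2\ell+M}\Lambda\beta=\beta e^{o(\Lambda)}=e^{-(1-o(1))nI}.$$
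Here $\beta_1\le1/\Lambda$. Also $\Gamma(\rho)\le\Lambda^{-0.004}\rho$ for $\rho\le\Lambda^{-0.005}$, and $\Gamma(\rho)\le\Lambda^{-1+o(1)}\rho$ for $\rho\le1/\Lambda$. This proves (a). It also shows that $\rho_t\le1/\Lambda$ after a bounded number of further rounds, and that
$$\rho_t\le\max\Big\{\beta_1,\frac1{2N}\Big\}\quad\text{for all }t\ge T_1,\qquad T_1=T+(1+o(1))\frac{\log N}{\log\Lambda}+O(1).$$
A vertex with $\sigma_ix_i^t\le0$ has doubt $1$, so (b) follows.

For (c), assume (1) and the event of Lemma 3.6. For each fixed $\epsilon\in(0,1)$, writing $\beta=\beta^{1-\epsilon}\beta^\epsilon$ shows that $\beta_1\le N^{\epsilon-1}$. Thus $N\beta_1\le N^{o(1)}$. Define
$$S_t=\{k\in U\setminus B:\ \sigma_kh_k^t<g_k-2M\}.$$
By Claim 3, $|S_{T_1+1}|\le N\rho_{T_1}\le\min\{N^{o(1)},N/\Lambda\}$.

A vertex $k\in U\setminus(B\cup S_t)$ has doubt at most $\varepsilon_k^*:=e^{4\ell+4M-2g_k}$. By (14),
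$$\sum_{k\in U\setminus B}\varepsilon_k^*\le e^{4\ell+4M-\Lambda/100}N\Lambda\beta\le e^{-\Lambda/200}.\tag{15}$$
So these vertices together contribute $o(1)$ to each sum $\sum_k\Delta^t_{ik}$. The weak vertices contribute at most $6\ell$. Hence $i\in S_{t+1}$ implies $|\sum_{k\in S_t}\Delta_{ik}^t|>M$, and Claim 3 gives
$$|S_{t+1}|\le\Lambda^{-1+o(1)}|S_t|\qquad(t>T_1).$$
Thus $S_t$ is empty for all $t\ge T_2$, where $T_2=T_1+o(\log N/\log\Lambda)+O(1)$.

For $t\ge T^*:=T_2+1$, every $i\in U\setminus B$ has $\sigma_ih_i^t\ge\Lambda/100-2M>0$. Every $i\in B$ has $\sigma_ih_i^t\ge1-2N^{-0.2}-o(1)>0$. So all signs are correct.

For convergence, let $\nu_i^t=\max_j|h_{i\to j}^{t+1}-h^t_{i\to j}|$. For $t\ge T_2$, (4) gives
$$\nu_i^{t+1}\le\sum_{k\in B}|J_{ik}|\nu_k^t+4\sum_{k\in U\setminus B}\varepsilon_k^*\nu_k^t.$$
By Lemma 3.6(ii) and (15), the quantity $\max\{\max_{i\in B}\nu_i^t,\ \Lambda^{-1}\max_{i\in U\setminus B}\nu_i^t\}$ at least halves in every round. So the messages converge, and Lemma 3.2 is proved.

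### 3.3 Bounds on path sums

This section supplies the estimates used in Section 3.1. All of them come from one counting lemma.

**Lemma 3.7.** *Consider tuples of a fixed number, at most five, of walks $\gamma_1,\gamma_2,\dots$ in the complete graph. Each $\gamma_j$ has prescribed ends and length between $1$ and $t_j\le T$. It is a path if its ends differ and a cycle otherwise. Fix a set $\mathcal I$ of indices, and keep only the tuples in which each $\gamma_j$ with $j\in\mathcal I$ has an edge that lies in no earlier walk. Then*
$$\sum\Big|\mathrm E\prod_jw_{\gamma_j}\Big|\le C\prod_{j\in\mathcal I}m_{t_j}\prod_{j\notin\mathcal I}(1+m_{t_j}).$$

*Proof.* Let $G_0$ consist of all prescribed vertices and no edges, and let $G_j=G_{j-1}\cup\gamma_j$. The $l_j$ edges of $\gamma_j$ outside $G_{j-1}$ split into $f_j$ *excursions*, that is, subwalks with their ends in $G_{j-1}$ and their interior vertices outside it. These excursions add $l_j-f_j$ vertices. The *shape* of a tuple is the tuple up to renaming the vertices outside $G_0$.

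Fix a shape. An edge $e$ used once contributes a factor $\kappa$ to the absolute value of the expectation. An edge used more often contributes at most $\mathrm Ew_e^2$. By (3), either factor is at most $2\kappa$, and its sum over one end of $e$ is at most $\Lambda$. Bound the factor of the last edge of each excursion by $2\kappa$, and sum over the new vertices in reverse order of appearance. The shape contributes at most
$$\prod_j\Lambda^{l_j}(2/N)^{f_j}.$$

We now sum over the choices for $\gamma_j$, given the shape of the earlier walks. The graph $G_{j-1}$ has at most $CT$ vertices and maximum degree at most $10$. Its cycle space has dimension at most $f_1+\dots+f_{j-1}$.

Suppose $f_j=0$, which requires $j\notin\mathcal I$. Then $\gamma_j$ is determined up to orientation by its edge set, which lies in a fixed coset of that cycle space. There are at most $2^{1+f_1+\dots+f_{j-1}}$ choices. We pay for all such factors with one overall constant and by replacing $2/N$ with $32/N$.

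Suppose $f_j=f\ge1$, and let $\gamma_j$ have length $s$. It alternates between $f+1$ walks in $G_{j-1}$, of lengths $c_0',\dots,c_f'\ge0$, and $f$ excursions. The first and last of these walks have a prescribed end. So there are at most $(CT)^{f-1}10^{c_0'+\dots+c_f'}$ choices for the walks, and at most $T^{f-1}$ for the lengths of the excursions. Since $l_j=s-\sum_uc'_u$, the total weight is at most
$$\sum_{s\le t_j}\Lambda^s\sum_{f\ge1}\Big(\frac{32}N\Big)^f(CT^2)^{f-1}\Big(\sum_{u\ge0}(10/\Lambda)^u\Big)^{f+1}\le Cm_{t_j},$$
where we used $T\le\log N$. Summing from the last walk to the first proves the lemma. □

Put $\delta_t=(t(1+m_t)^3\Lambda^{-t})^{1/2}$. Then
$$\delta_t^2m_t^2=t(1+m_t)^3m_t/N,\qquad\sum_{t=0}^T\delta_t\le C\Lambda^{-1/2},$$
where the second bound uses $m_1\le1$ and $m_T\le\Lambda^{0.01}$. For $j\in U\setminus\{i\}$, let $b^t_{i\setminus j}$ be the vector $b_i^t$ with all paths through $j$ omitted.

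**Corollary 3.8.** *For $1\le t\le T$ and distinct $i,j\in U$:*

*(i) $\mathrm E|b_i^t|_*^2\le Cm_t(1+m_t)$ and $\mathrm E|b_i^t|_*^4\le Cm_t(1+m_t)^3$;*

*(ii) $\mathrm E(\zeta_i^t)^2\le Cm_t^2(1+m_t)^2$;*

*(iii) $\mathrm E\big[|b_i^t-b^t_{i\setminus j}|_*^2\,(1+|b_i^t|_*+|b^t_{i\setminus j}|_*)^2\big]\le C\delta_t^2m_t^2$;*

*(iv) $\mathrm E|d_i^t|_*^2\le C\delta_t^2m_t^2$ for $t\ge2$, with $d^t$ as in (7).*

*For $0\le t<T$ we also have*

*(v) $\sum_{k,l\ne i}|\mathrm E\,z^t_{k\to i}z^t_{l\to i}|\le C\Lambda^{2t}$.*

*Proof.* The square $|b_i^t|_*^2$ is a sum of $w_\gamma w_{\gamma'}$ over pairs of paths from $1$ to $i$, with coefficients $1$ or $2$. The other squared norms expand in the same way. Lemma 3.7 bounds absolute values, so it applies to any subfamily of tuples. Taking $\mathcal I=\{1\}$ gives (i).

For (ii), every vector $b$ satisfies
$$\operatorname{col}(b)^2|b|_*^2\le36\Big(\sum_{k\ne l}b_kb_l\Big)^2+3\sum_kb_k^2|b^{(k)}|_*^2.$$
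The first term suffices when $(\sum b_k)^2\ge2\sum b_k^2$, and the second suffices otherwise. For $b=b_i^t$, the right side expands into quadruples of paths, two of which enter $i$ by different edges. List those two first and take $\mathcal I=\{1,2\}$.

For (iii), bound the second factor by $3(1+|b_i^t|_*^2+|b^t_{i\setminus j}|_*^2)$ and expand. The first path passes through $j$. Split it there into edge-disjoint paths of lengths $s$ and at most $t-s$, and take $\mathcal I=\{1,2\}$. Since $m_sm_{t-s}=m_t/N$, summing over $s$ gives the bound.

For (iv), a walk counted by $d_{ik}^t$ is a path from $1$ to $i$ followed by an edge-disjoint cycle through $i$, with total length at most $t$. Split both walks of each pair in this way, and argue as for (iii).

For (v), two paths from $1$ to different vertices $k,l\in U$ have different edge sets. In one of the two orders we may take $\mathcal I=\{1,2\}$, so such a term is at most $Cm_t^2$. The term $k=l=1$ equals $1$, and each of the other $O(N)$ terms is at most $Cm_t$. □

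**Corollary 3.9.** *Let $1\le t\le T$. Suppose that deterministic functions $\Phi_i$ satisfy $\Phi_i(0)=0$ and $|\Phi_i(a)-\Phi_i(b)|\le|a-b|_*(1+|a|_*+|b|_*)$. Then*
$$\mathrm E\Big|\frac1N\sum_{i\in U}\big(\Phi_i(b_i^t)-\mathrm E_i\Phi_i(b_i^t)\big)\Big|\le C\delta_tm_t.$$

*Proof.* Let $X_i=\Phi_i(b_i^t)$. The operators $\mathrm E_i$ are commuting orthogonal projections in $L^2$. So for $i\ne j$,
$$\mathrm E[(X_i-\mathrm E_iX_i)(X_j-\mathrm E_jX_j)]=\mathrm E[(X_i-\mathrm E_jX_i)(X_j-\mathrm E_iX_j)].$$
The variable $\Phi_i(b^t_{i\setminus j})$ does not depend on the pairs containing $j$. Hence Corollary 3.8(iii) gives $\mathrm E(X_i-\mathrm E_jX_i)^2\le C\delta_t^2m_t^2$, which bounds each covariance. By Corollary 3.8(i), the diagonal terms contribute at most $Cm_t(1+m_t)^3/N$ to the second moment of the average. □

The last corollary says that the input of a vertex behaves as if it arrived along $N^{T-1}$ independent paths.

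**Corollary 3.10.** *Let $F(0)=0$, and let the first three derivatives of $F$ be bounded by $1$. Let $W$ be a product of $T$ independent copies of $w$. For every $i\in U$,*
$$\mathrm E\Big|\sum_k\mathrm E_iF(b^T_{ik})-N^{T-1}\mathrm E_0[(1+\sigma_iW)F(W)]\Big|\le C\Lambda^{-0.49}m_T.$$

*Proof.* In this proof, $O(y)$ denotes a random variable with expected absolute value at most $Cy$.

Let $\mathcal F$ be the class of functions $F(s,z)=F_0(z)+sF_1(z)$, $s=\pm1$, such that $F_j(0)=0$ and $|F_j'(0)|,|F_j''|,|F_j'''|\le1$ for $j=0,1$. Put $[F]_t=\frac1N\sum_{k\in V}F(\sigma_k,z_k^t)$. Define
$$(Q_sF)(s',z)=\kappa^{-1}\mathrm E_0[(1+ss'w)F(s,wz)],\qquad Q=\tfrac12(Q_++Q_-).$$
Then $(QF)(s',z)=\kappa^{-1}\mathrm E_0[F_0(wz)+s'wF_1(wz)]$. Since $\mathrm E_0w=0$, $\mathrm E_0w^2=\kappa$ and $|w|\le1$, we have $Q\mathcal F\subseteq\mathcal F$ and $Q_s\mathcal F\subseteq2\mathcal F$.

For $F\in\mathcal F$ and $1\le t\le T$,
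$$\sum_k\mathrm E_iF(\sigma_i,b_{ik}^{t})=\kappa\sum_{k\ne i}(Q_{\sigma_i}F)(\sigma_k,z^{t-1}_{k\to i})=\Lambda[Q_{\sigma_i}F]_{t-1}+O(\delta_{t-1}m_t).\tag{16}$$
The last step is exact for $t=1$. For $t\ge2$, Corollary 3.8(iii) lets us replace $z^{t-1}_{k\to i}$ by $z_k^{t-1}$, and the missing term $k=i$ is $O(\kappa\sqrt{m_{t-1}})$ by Corollary 3.8(i).

Now let $t<T$. For $u=F(s,\cdot)$ and every vector $b$,
$$\Big|u\Big(\sum_kb_k\Big)-\sum_ku(b_k)-\frac{u''(0)}2\sum_{k\ne l}b_kb_l\Big|\le C\operatorname{col}(b)|b|_*^2.\tag{17}$$
To see this, subtract from $u$ its quadratic Taylor polynomial, for which the left side vanishes. The remainder $\tilde u$ satisfies $|\tilde u'(z)|\le z^2$. If $j$ attains $\operatorname{col}(b)$, then $|\tilde u(\sum_kb_k)-\tilde u(b_j)|\le\operatorname{col}(b)|b|_*^2$ and $\sum_{k\ne j}|\tilde u(b_k)|\le\operatorname{col}(b)^3$.

For $b=b_i^t$, the right side of (17) is $O(m_t^{3/2})$ by Corollary 3.8(i), (ii) and Cauchy–Schwarz. By (3) and Corollary 3.8(v),
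$$\Big|\mathrm E_i\sum_{k\ne l}b^t_{ik}b^t_{il}\Big|\le\kappa^2\Big(\sum_{k\ne i}\sigma_kz^{t-1}_{k\to i}\Big)^2+\kappa^2\sum_{k\ne i}(z^{t-1}_{k\to i})^2=O(m_t^2).$$
Thus $\mathrm E_iF(\sigma_i,z_i^t)$ equals the left side of (16) up to $O(m_t^{3/2})$.

Average over $i\in U$ and apply Corollary 3.9. Including the index $i=1$ adds $O(1/N)$ on the left and $O(\kappa\sqrt{m_{t-1}})$ on the right, and both are $O(\delta_tm_t)$. Since the classes have equal sizes, we obtain, uniformly in $F\in\mathcal F$,
$$[F]_t=\Lambda[QF]_{t-1}+O\big(m_t(\delta_{t-1}+\delta_t+\sqrt{m_t})\big)\qquad(1\le t<T).$$

These relative errors sum to at most $C\Lambda^{-0.495}$. Starting from (16) with $t=T$ and iterating, we get
$$\sum_k\mathrm E_iF(b_{ik}^T)=\Lambda^T[Q^{T-1}Q_{\sigma_i}F]_0+O(\Lambda^{-0.49}m_T).$$
At time $0$ only vertex $1$ contributes, with $\sigma_1=z_1^0=1$. So the main term equals $N^{T-1}\mathrm E_0[(1+\sigma_iW)F(W)]$. □

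## 4 Concluding Remarks

For $p,r\in[1/n,1-1/n]$, belief propagation from one vertex recovers the planted bisection exactly when recovery is possible. The restriction on $p$ and $r$ serves only to bound $\ell$, and we have not treated probabilities closer to $0$ or $1$.

Our theorems concern the original iteration, which sends messages along non-edges as well as edges and costs $O(n^2)$ arithmetic operations per round. They make no claim about `pseudo-bp`. As in [19], the algorithm is given $p$ and $r$, and its robustness to estimated parameters remains open.

Finally, the beliefs leave the uniform state at round $\log n/\log\Lambda+O(1)$, while our bound for exact recovery is about twice as large. We do not know whether a bounded number of rounds after the jump always suffices.

## Appendix: Derivation of Algorithm `bp`

We use the Bayesian network of [16, 19]. It has a hidden label $s_i$ for each vertex and an observed edge indicator $A_{ik}$ for each pair. The prior $q_i$ is uniform for $i\ne1$, and $q_1$ is concentrated on $+1$. Pearl's update is
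$$\pi^{t+1}_{i\to j}(s)\ \propto\ q_i(s)\prod_{k\ne i,j}\ \sum_{s'=\pm1}\Pr\{A_{ik}\mid s_i=s,\ s_k=s'\}\,\pi^t_{k\to i}(s'),\qquad\pi^0_{i\to j}=q_i.$$
The belief at $i$ is given by the same formula with the product over all $k\ne i$. This is the iteration from which the Appendix of [19] starts, before any approximation.

By the definition of the weights, $\Pr\{A_{ik}\mid s,s'\}=c_{ik}(1+w_{ik}ss')$, where $c_{ik}$ is $(p+r)/2$ for an edge and $1-(p+r)/2$ for a non-edge. Write $\pi^t_{k\to i}(s')=(1+s'x^t_{k\to i})/2$. The inner sum then equals $c_{ik}(1+sw_{ik}x^t_{k\to i})$. For $i\ne1$, taking half the logarithm of the ratio of the values at $s=+1$ and $s=-1$ gives
$$\operatorname{artanh}x^{t+1}_{i\to j}=\sum_{k\ne i,j}\operatorname{artanh}(w_{ik}x^t_{k\to i}),$$
while $x^t_{1\to j}=1$ for all $t$. This is the update in Figure 1.
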